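\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\d{\mathrm{d}}
\def\FF{\mathcal{F}}
\def\CC{\mathcal{C}}
\def\TT{\mathcal{T}}
\def\RR{\mathcal{R}}
\def\Gb{\overline{G}}
\def\Vb{\overline{V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Problem}{Problem}
\newtheorem{Rem}{Remark}

\title[Drift change detection from drifts and covariances]{Multivariate drift change detection when only drifts and covariances are known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Bayesian quickest detection of a drift change in a multivariate process whose noise is an unknown square-integrable martingale, for instance a L\'evy process with unknown jumps. Only the new drift $r$ and positive definite upper bounds for the covariance rates before and after the change are given. We find an explicit model, made of independent Brownian and Poisson coordinates, that is least favourable up to a bounded delay. In every dimension, for every prior distribution of the change point and every delay cost $c$, the minimax risk exceeds the Bayes risk of this model by at most $24c/(r^T\Sigma^{-1}r)$, where $\Sigma$ is the average of the two bounds. When the bounds coincide, the model is Shiryaev's Brownian one, and $24$ cannot be replaced by a number below $2(1-\log 2)$. For estimating in mean square whether the change has occurred, the explicit model is exactly least favourable. We prove discrete-time versions of the bound and of this identity. For an exponential prior we give a closed-form Shiryaev--Roberts statistic that is minimax up to $O(c)$ as $c\to0$.
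\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a disorder problem one watches a process whose law changes at an unobservable time $\theta$, and tries to announce the change soon after it happens but not before. Shiryaev \cite{Shi} solved the Bayesian version for a Brownian motion that acquires a drift at an exponential time. Poisson and compound Poisson observations were treated by Peskir and Shiryaev \cite{PS} and Gapeev \cite{Gap}, and independent sources of both kinds by Dayanik et al.\ \cite{DPS}. Krawiec et al.\ \cite{KPP} used jump-diffusions to detect changes in mortality trends. Our starting point is the paper of Krawiec and Palmowski \cite{KP}, which allows dependent components and a general prior.

The theory in \cite{KP} needs the complete law of the noise, and it assumes that the two regimes are related by an exponential (Esscher) change of measure. In the application, however, only a drift and a covariance matrix are calibrated from the life tables, and the Brownian rule is used. This raises the question of how fast a drift change can be detected when drifts and covariances are all that is known.

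Our \emph{first goal} is to answer this question up to a bounded delay, uniformly over priors and costs. We observe
\[
X_t=r(t-\theta)^++M_t ,
\]
where $M$ is any martingale whose covariance rate is at most $\Sigma^\infty$ before $\theta$ and at most $\Sigma^0$ after $\theta$. The risk of an alarm time $\tau$ is $\P(\tau<\theta)+c\,\E(\tau-\theta)^+$. Theorem \ref{T1} shows that the minimax risk $\Vb$ satisfies
\[
V^*\le \Vb\le V^*+\frac{24\,c}{r^T\bigl(\frac12\Sigma^\infty+\frac12\Sigma^0\bigr)^{-1}r},
\]
where $V^*$ is the Bayes risk of one explicit pair of L\'evy processes. This pair depends on neither the prior nor $c$, and it turns out to be an Esscher pair. If $\Sigma^\infty=\Sigma^0=\Sigma$, it is Brownian. In that case unknown jumps, heavy tails and stochastic volatility together cost at most the equivalent of $24/(r^T\Sigma^{-1}r)$ units of mean delay. We do not find $\Vb$ exactly, but we show in this case that an excess of order $c$ does occur.

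Our \emph{second goal} is a statistic in closed form. For an exponential prior it is enough to correct the Gaussian likelihood ratio by the realized quadratic covariation. The worst-case risk is then within $O(c)$ of $\Vb$, which is of order $c\log(1/c)$. Some correction is necessary: for equal covariances the Brownian rule, with any constant threshold, has worst-case risk of order at least $c^{2/3}$.

Exactly minimax detection rules were obtained by Unnikrishnan et al.\ \cite{UVM} for classes of laws that satisfy a stochastic ordering condition. Their Bayesian theorem also requires a known pre-change law and a geometric prior. Without such an ordering, first-order asymptotic results are available; see Molloy and Ford \cite{MF} and, for bounded observations, Ram and Ramdas \cite{RR}. The closest is the work of Liang and Veeravalli \cite{LV}. For a known pre-change law and a change of mean, they show that the Esscher transform is least favourable to first order. We know of no earlier bound under moment assumptions that is additive and uniform in the prior.

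Our \emph{method} rests on the functions $y\mapsto ky/(k+y)$, which are Bayes risks for quadratic loss. For such a loss, a linear estimator of the credibility type \cite{Buh} has an error controlled by two moments. We combine these estimators into a recursion for a single real number. The value function of the disorder problem is not a mixture of such functions. The main step is to replace it by one at the price of a bounded delay, with no regularity of the prior or of the stopping boundary.

Several ingredients come from elsewhere. The extremal laws for one observation are essentially those of Matsumoto \cite{Mat}, who minimized operator convex divergences given two moment matrices; see also Bach \cite{Bach} and, in one dimension, Nishiyama and Sason \cite{NS}. The idea of splitting a decision problem into simple ones and dominating the sum of their losses appears in de Oliveira et al.\ \cite{OIL}, for a different and static problem. For equal covariances, Lemma \ref{L5} below is an inequality of Delyon \cite{Del}.

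Section \ref{S2} sets up the model and states the theorems. Section \ref{S3} constructs the rules. Sections \ref{S4} and \ref{S5} return to the examples and to the mortality calibration of \cite{KP}. The proofs are collected in Section \ref{S6}.

\section{Model description and main results}\label{S2}

Fix $r\in\R^d\setminus\{0\}$, positive definite matrices $\Sigma^\infty$ and $\Sigma^0$, and $c>0$. The change point $\theta$ has an arbitrary distribution function $G$ on $[0,\infty)$, and $\Gb=1-G$. The symbol $\preceq$ denotes the positive semidefinite order.

Let $X$ be the canonical c\`adl\`ag process in $\R^d$ with $X_0=0$, and let $\FF_t=\sigma(X_u:u\le t)$. As in Zhitlukhin and Shiryaev \cite{ZS}, a \emph{model} is a measurable family $\mathbf P=(\P^{(s)})_{s\in[0,\infty]}$ of laws of $X$ given $\theta=s$, such that $\P^{(s)}$ agrees with $\P^\infty:=\P^{(\infty)}$ on $\FF_s$. We do not assume absolute continuity. The model is \emph{admissible} if under each $\P^{(s)}$ the process $M_t=X_t-r(t-s)^+$ is a square-integrable martingale whose predictable covariation satisfies
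\[
\d\langle M\rangle_t\preceq\Sigma^\infty\,\d t\quad (t\le s),\qquad
\d\langle M\rangle_t\preceq\Sigma^0\,\d t\quad (t>s).
\]
In particular, every pair of L\'evy processes with means $0$ and $r$ and with these covariance bounds gives an admissible model.

A \emph{rule} is a stopping time of $(\FF_{t+})$, which may use independent randomization. Its risk is
\[
\RR(\tau,\mathbf P)=\int\Bigl[\P^{(s)}(\tau<s)+c\,\E^{(s)}(\tau-s)^+\Bigr]\d G(s).
\]

\begin{Problem}\label{P1}
Determine $\Vb=\inf_\tau\sup_{\mathbf P}\RR(\tau,\mathbf P)$, where the supremum is over admissible models, and find rules that come close to it.
\end{Problem}

We now define the \emph{extremal model}. Choose an invertible matrix $D$ with
\[
\Sigma^\infty=DD^T,\qquad \Sigma^0=D\,\mathrm{diag}(a_1,\dots,a_d)\,D^T,
\]
and put $b=D^{-1}r$. Let $X=DY$, where the coordinates of $Y$ are independent given $\theta$ and are as follows.
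\begin{itemize}
\item If $a_i=1$, then $Y^i$ is a Brownian motion with unit variance whose drift changes from $0$ to $b_i$.
\item If $a_i\ne1$ and $b_i\ne0$, put $\delta_i=(a_i-1)/b_i$. Then $Y^i$ has velocity $-1/\delta_i$ and Poisson jumps of size $\delta_i$, whose intensity changes from $\delta_i^{-2}$ to $a_i\delta_i^{-2}$.
\item If $a_i\neq1$ and $b_i=0$, then $Y^i=0$.
\end{itemize}
In the first two cases the mean and variance rates change from $(0,1)$ to $(b_i,a_i)$, so the model is admissible. Let $L^*_t$ be the density of $\P^{(0)}$ with respect to $\P^\infty$ on $\FF_t$ in this model. Its logarithm is linear in $(X_t,t)$, so the two regimes form an Esscher pair. We write $V^*$ for the Bayes risk of the extremal model, that is, the infimum of the risk when the model is known.

For $0\le w\le1$ put
\[
\Sigma(w)=(1-w)\Sigma^\infty+w\Sigma^0,\qquad
\kappa(w)=r^T\Sigma(w)^{-1}r=\sum_{i=1}^d\frac{b_i^2}{1-w+wa_i}.
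\]
Taylor's formula for $a\log a$ shows that the Kullback--Leibler rate of the extremal model is
\begin{equation}\label{I}
I:=\E^{(0)}\log L^*_1=\int_0^1(1-w)\kappa(w)\,\d w .
\end{equation}

\begin{Thm}\label{T1}
For every dimension $d$, every prior $G$ and every $c>0$,
\[
V^*\le\Vb\le V^*+\frac{24\,c}{\kappa(1/2)} .
\]
The same bounds hold if the supremum in Problem \ref{P1} is restricted to pairs of L\'evy processes.
\end{Thm}

We also treat the \emph{discrete problem} with step $h>0$. Here $\theta$ and $\tau$ take values in the grid $\{0,h,2h,\dots\}$, and one observes increments $\xi_1,\xi_2,\ldots\in\R^d$. The law $\P^{(jh)}$ agrees with $\P^\infty$ on $\sigma(\xi_1,\dots,\xi_j)$. Admissibility means that under $\P^{(jh)}$, $j\le\infty$, and conditionally on the past,
\begin{align}
&\xi_n\text{ has mean }0\text{ and covariance}\preceq h\Sigma^\infty &&(n\le j),\label{pre}\\
&\xi_n\text{ has mean }hr\text{ and covariance}\preceq h\Sigma^0 &&(n>j).\label{post}
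\end{align}
Let $\Vb_h$ be the minimax risk of this problem.

To describe its extremal model, define two positive definite quadratic forms on the affine functions $f(\xi)=f(0)+v\cdot\xi$:
\[
Q^\infty(f)=f(0)^2+h\,v^T\Sigma^\infty v,\qquad Q^0(f)=f(hr)^2+h\,v^T\Sigma^0v .
\]
They bound $\E f(\xi)^2$ under \eqref{pre} and \eqref{post}, respectively. Choose a basis $\varphi_0,\dots,\varphi_d$ that is orthonormal for $Q^\infty$ and orthogonal for $Q^0$. Expand the constant function as $1=\sum_ie_i\varphi_i$, and put
\[
\ell_i=Q^0(\varphi_i),\qquad p_i=e_i^2,\qquad q_i=\ell_ip_i .
\]
For a positive random variable $\ell$ with mean one, write
\[
\chi_\ell(w)=\E\frac{(\ell-1)^2}{1-w+w\ell}.
\]

\begin{Lemma}\label{L1}
There are distinct points $\xi^{(i)}$, indexed by those $i$ for which $e_i\neq0$, such that $\sum p_i\delta_{\xi^{(i)}}$ and $\sum q_i\delta_{\xi^{(i)}}$ are probability laws satisfying \eqref{pre} and \eqref{post}, respectively. Let $\ell^\circ$ be their likelihood ratio, which takes the value $\ell_i$ with probability $p_i$. Then
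\begin{equation}\label{chi}
\chi_{\ell^\circ}(w)=\frac{h\kappa(w)}{1+w(1-w)h\kappa(w)} .
\end{equation}
\end{Lemma}

The discrete extremal model has independent increments with these two laws. Let $V^*_h$ be its Bayes risk.

\begin{Thm}\label{T2}
For every $d$, every $h>0$, every prior on the grid and every $c>0$,
\[
V^*_h\le\Vb_h\le V^*_h+\frac{24\,c}{\kappa(1/2)}+6ch .
\]
\end{Thm}

If one estimates the current regime instead of raising an alarm, there is no excess.

\begin{Thm}\label{T3}
Let $G$ be any prior, let $t>0$, and let $\pi_t$ be the posterior probability of $\{\theta\le t\}$ in the extremal model. Then
\[
\inf_{\widehat\pi}\sup_{\mathbf P}\int\E^{(s)}\bigl(\widehat\pi-\mathbf 1_{\{s\le t\}}\bigr)^2\,\d G(s)=\E^*[\pi_t(1-\pi_t)],
\]
where $\widehat\pi$ ranges over $\FF_t$-measurable estimators and $\E^*$ refers to the extremal model with prior $G$. The same holds in the discrete problem for $t$ on the grid.
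\end{Thm}

The last theorem concerns the classical prior. It shows in particular that the error term in Theorem \ref{T1} has the right order.

\begin{Thm}\label{T4}
Let $\Gb(t)=(1-x)e^{-\lambda t}$ with $0\le x<1$ and $\lambda>0$. Let $c\downarrow0$ with all other parameters fixed.
\begin{enumerate}
\item[(i)] The values $V^*$ and $\Vb$, and the worst-case risk of the rule \eqref{rule} with $A=1/c$, are all equal to
\[
\frac{c\log(1/c)}{\lambda+I}+O(c).
\]
\item[(ii)] If $\Sigma^\infty=\Sigma^0=\Sigma$ and $\gamma^2=r^T\Sigma^{-1}r$, then
\[
\liminf_{c\downarrow0}\frac{\Vb-V^*}{c}\ge\frac{\varrho-1-\log\varrho}{\lambda+\gamma^2/2}>0,
\qquad\text{where }\varrho=\frac{\lambda+\gamma^2/2}{\lambda+\gamma^2/4}.
\]
\end{enumerate}
\end{Thm}

Letting $\lambda\downarrow0$ in (ii), we see that the best constant in Theorem \ref{T1}, for the class of all admissible models, lies between $2(1-\log2)\approx0.61$ and $24$.

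\section{Generalized Shiryaev--Roberts statistic}\label{S3}

\subsection{Arbitrary prior}
We work in the discrete problem with a horizon of $N$ steps. In continuous time we use the same rule with a small step. Put $c_h=ch$, $g_n=\P(\theta=nh)$ and $\Gb_n=\P(\theta>nh)$. For a likelihood ratio $\ell$ define
\[
\TT^\ell_nU(y)=c_hy+\E\,U(y\ell+g_{n+1}),\qquad y\ge0 .
\]
Suppose first that the observations are independent with known likelihood ratios $\ell^{(1)},\ell^{(2)},\dots$, distributed as $\ell$ under $\P^\infty$. The generalized Shiryaev--Roberts statistic is given by $\psi_0=g_0$ and $\psi_n=\psi_{n-1}\ell^{(n)}+g_n$. Stopping at step $\nu$ has risk $\E^\infty[\Gb_\nu+c_h\sum_{n<\nu}\psi_n]$. By backward induction, the least risk over $\nu\le N$ is $V_0(g_0)$, where
\begin{equation}\label{DP}
V_N=\Gb_N,\qquad V_n=\min\{\Gb_n,\TT_n^\ell V_{n+1}\}.
\end{equation}
Each $V_n$ is concave, nondecreasing, bounded by $\Gb_n$, and Lipschitz with constant $Nc_h$. Hence
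\[
V_n(y)=V_n(0)+\int\min(y,k)\,m_n(\d k),
\]
where $m_n=-V_n''$ is a measure on $(0,\infty)$ of mass at most $Nc_h$.

For $k>0$ let
\begin{equation}\label{F}
F_k(y)=\frac{ky}{k+y}=\min_{f\in\R}\bigl[kf^2+y(1-f)^2\bigr],
\end{equation}
and let $F_0=0$. Denote by $\CC$ the class of functions
\begin{equation}\label{class}
U(y)=u_0+u_1y+\int_{(0,\infty)}F_k(y)\,m(\d k),\qquad u_0,u_1\ge0,\quad \int(1+k)\,m(\d k)<\infty .
\end{equation}
These are complete Bernstein functions, or equivalently nonnegative operator monotone functions; see \cite{SSV}. The following lemma is the main step.

\begin{Lemma}\label{L2}
Let $\ell>0$ have mean one and $J:=\chi_\ell(1/2)>0$. Assume that $\eps:=12c_h/J\le1$. With $V_n$ given by \eqref{DP}, put
\begin{align*}
B_n&=\min_{y\ge0}\Bigl[y+\frac{\Gb_n-V_n(y)}{\eps}\Bigr],\\
U_n(y)&=V_n(0)+\int F_k(y)\,m_n(\d k)+\eps\bigl(F_{B_n}(y)+y+2\Gb_n\bigr).
\end{align*}
Then $U_0(g_0)\le V_0(g_0)+2\eps$ and
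\begin{equation}\label{super}
U_N\ge\Gb_N,\qquad U_n\ge\min\{\Gb_n,\TT^\ell_nU_{n+1}\}\quad(n<N).
\end{equation}
Moreover $U_n\in\CC$, and its measure in \eqref{class} has mass at most $Nc_h+1$ and first moment at most $2$.
\end{Lemma}

Next we describe how one observation is processed. Let $U\in\CC$, $y\ge0$ and $g=g_{n+1}$. For $k>0$ define the affine function
\[
f_k=\sum_if_{k,i}\,e_i\varphi_i,\qquad f_{k,i}=\frac{y\ell_i+g}{k+y\ell_i+g}.
\]
It minimizes $kQ^\infty(f)+gQ^\infty(1-f)+yQ^0(1-f)$, so it is a best linear estimator of the indicator of the change. Let $\bar f_k(\xi)$ be the point of $[g/(k+g),1]$ nearest to $f_k(\xi)$, and set
\begin{equation}\label{ab}
\alpha(\xi)=u_0+\int k\bar f_k(\xi)^2\,m(\d k),\qquad
\beta(\xi)=u_1+\int\bigl(1-\bar f_k(\xi)\bigr)^2m(\d k).
\end{equation}

\begin{Lemma}\label{L3}
Let $C=\TT_n^{\ell^\circ}U$.
\begin{enumerate}
\item[(a)] $\alpha(\xi)+v\beta(\xi)\ge U(v)$ for all $\xi\in\R^d$ and $v\ge0$.
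\item[(b)] If $\xi$ has the moments in \eqref{pre}, then $\E[\alpha(\xi)+g\beta(\xi)]\le C(y)-yC'(y)$.
\item[(c)] If $\xi$ has the moments in \eqref{post}, then $c_h+\E\beta(\xi)\le C'(y)$.
\item[(d)] The function $\beta$ is Lipschitz. Its Lipschitz constant is at most the mass of $m$ times a number depending only on $r$ and $\Sigma^\infty$.
\end{enumerate}
\end{Lemma}

We can now define the rule. Let $U_0,\dots,U_N\in\CC$ and $C_n=\TT_n^{\ell^\circ}U_{n+1}$. Start from $\beta_0=U_0'(g_0)$. At step $n$ proceed as follows.
\begin{enumerate}
\item If $n=N$ or $C_n(0)\ge\Gb_n$, raise the alarm. Otherwise let $A_n$ be the unique solution of $C_n(A_n)=\Gb_n$.
\item Let $y_n$ be the smallest maximizer of $C_n(y)-\beta_ny$ over $[0,A_n]$. Continue with probability $\min\{1,\beta_n/C_n'(y_n)\}$, and raise the alarm otherwise.
\item Observe $\xi_{n+1}$ and put $\beta_{n+1}=\beta(\xi_{n+1})$, using \eqref{ab} with $U=U_{n+1}$ and $y=y_n$.
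\end{enumerate}
The number $y_n$ plays the role of $\psi_n$, and $A_n$ is its threshold. If the change has already happened, then $\beta_n$ bounds the expected cost of the remaining delay.

\begin{Lemma}\label{L4}
If $U_0,\dots,U_N\in\CC$ satisfy \eqref{super} with $\ell=\ell^\circ$, then this rule has risk at most $U_0(g_0)$ in every admissible discrete model.
\end{Lemma}

\subsection{Exponential prior}
We return to continuous time. Put $z(w)=\Sigma(w)^{-1}r$ and
\begin{gather*}
z=2\int_0^1(1-w)z(w)\,\d w,\\
K_1=\int_0^1(1-w)^2z(w)z(w)^T\d w,\qquad
K_2=\int_0^1w(1-w)z(w)z(w)^T\d w .
\end{gather*}

\begin{Lemma}\label{L5}
For all $\xi\in\R^d$ we have $1+z\cdot\xi+\xi^TK_1\xi\ge\exp(z\cdot\xi-\xi^TK_2\xi)$.
\end{Lemma}

Let $[X]$ be the quadratic covariation matrix of $X$. It has a pathwise version that does not depend on the model \cite{Kar}. Let $L$ be the Dol\'eans-Dade exponential of
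\begin{equation}\label{driver}
z\cdot X_t+\tr\bigl(K_1([X]_t-t\Sigma^\infty)\bigr).
\end{equation}
By Lemma \ref{L5} it is positive. We use it in place of the unknown likelihood ratio and define
\begin{equation}\label{rule}
\psi_t=\int_{[0,t]}\frac{L_t}{L_u}\,\d G(u),\qquad \tau_A=\inf\{t\ge0:\psi_t\ge A\,\Gb(t)\}.
\end{equation}

\section{Examples}\label{S4}

\subsection{Unchanged covariance}\label{Ex1}
Let $\Sigma^\infty=\Sigma^0=\Sigma$ and $\gamma^2=r^T\Sigma^{-1}r$. The extremal model is a Brownian motion with covariance $\Sigma$, as in the first example of \cite{KP}. We have $\kappa\equiv\gamma^2$, $I=\gamma^2/2$ and $z=\Sigma^{-1}r$. With $Z=z\cdot X$, the process \eqref{driver} becomes
\[
Z_t+\tfrac13\bigl([Z]_t-\gamma^2t\bigr).
\]
In the extremal model the second term vanishes and \eqref{rule} is Shiryaev's rule. A jump of $Z$ of size $u$ multiplies the statistic by $1+u+u^2/3$ instead of $e^u$.

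The discrete extremal model is equivalent to tossing a coin whose probability of heads changes from $(1-\delta)/2$ to $(1+\delta)/2$, where $\delta^2=h\gamma^2/(4+h\gamma^2)$. Indeed, this coin satisfies \eqref{chi}, and $\chi_\ell$ determines the Stieltjes transform of the law of $\ell$ by \eqref{EF} below.

\begin{Rem}\label{R1}\rm
In this case the drifts need not be known exactly. Theorem \ref{T1} remains true if $X_t=\int_0^t\mu_u\,\d u+M_t$, where $\mu$ is predictable and bounded by a fixed constant, $z\cdot\mu\le0$ before the change, and $z\cdot\mu\ge\gamma^2$ after it. To see this, apply the one-dimensional rule to $Z$. For $d=1$ and a positive drift, the larger of the two points in Lemma \ref{L1} has the larger likelihood ratio, so each $f_k$ is nondecreasing. Then $\alpha+g\beta$ is nondecreasing and $\beta$ is nonincreasing. Parts (b) and (c) of Lemma \ref{L3} therefore remain valid, and the proof of Theorem \ref{T1} applies.
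\end{Rem}

\subsection{Jump-diffusions}
In the general model of \cite{KP} there is a diffusion matrix $\sigma$, and the compensated jumps change from intensity $\mu^\infty$ and law $F^\infty$ to intensity $\mu^0$ and law $F^0$. Thus
\[
\Sigma^\infty=\sigma\sigma^T+\mu^\infty\int\xi\xi^TF^\infty(\d\xi),\qquad
\Sigma^0=\sigma\sigma^T+\mu^0\int\xi\xi^TF^0(\d\xi).
\]
Our theorems apply whenever these matrices are finite and positive definite. No relation between $F^\infty$ and $F^0$ is needed. If $\Sigma^0-\Sigma^\infty$ is invertible, the extremal model has no Brownian part. For $d=1$ and variance rates $v_\infty\ne v_0$, it is a single Poisson process with drift, and \eqref{I} gives
\[
I=r^2\,\frac{v_0\log(v_0/v_\infty)-v_0+v_\infty}{(v_0-v_\infty)^2}.
\]

\section{Application to the force of mortality}\label{S5}

In \cite{KP} the process $X$ is the detrended logarithm of the force of mortality of Polish men and women. The calibration there gives standard deviations $\sigma_1=0.03$ and $\sigma_2=0.02$ and correlation $0.33$. The anticipated drift is $r=(\sigma_1,\sigma_2)$. Taking these values as exact, we are in the setting of Section \ref{Ex1} with $\gamma^2=2/1.33\approx1.50$.

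Under continuous observation, Theorem \ref{T1} says that the Brownian risk can be guaranteed, up to about $16c$, for every noise with this covariance rate. The bound is informative only for costs well below the value $c=0.1$ chosen in \cite{KP}. For annual data the extremal model is a coin whose probability of heads changes from about $0.24$ to about $0.76$. By Theorem \ref{T3}, this coin gives exactly the smallest guaranteed mean square error for the current trend, in every year and for every prior on the grid.

Although the Brownian risk is nearly attainable under all these noises, the Brownian rule does not attain it.

\begin{Prop}\label{Pr}
In the setting of Theorem \ref{T4}(ii), replace $L_t$ in \eqref{rule} by $\exp(Z_t-\gamma^2t/2)$. There is $K>0$ such that, for all small $c$ and all $A>0$, this rule has risk at least $Kc^{2/3}$ for some admissible pair of L\'evy processes.
\end{Prop}

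\section{Proofs}\label{S6}

We use repeatedly the identity
\begin{equation}\label{EF}
\E F_k(y\ell+g)=F_k(y+g)-\frac{k^2y^2}{(k+y+g)^3}\,\chi_\ell\Bigl(\frac{y}{k+y+g}\Bigr),
\end{equation}
valid when $\E\ell=1$. It follows from $F_k(v)=k-k^2/(k+v)$ and $\frac1{1+u}=1-u+\frac{u^2}{1+u}$.

\medskip
\paragraph{\bf Proof of Lemma \ref{L1}}
Let $e_i\ne0$. The linear functional $\sum_jt_j\varphi_j\mapsto t_i/e_i$ takes the value $1$ on the constant function $1$, so it is evaluation at a point $\xi^{(i)}$. These points are distinct. For $f=\sum_jt_j\varphi_j$ we have
\[
\sum_ip_if(\xi^{(i)})=\sum_ie_it_i=f(0),\qquad \sum_ip_if(\xi^{(i)})^2\le\sum_it_i^2=Q^\infty(f),
\]
because $\sum e_it_i$ is the $Q^\infty$-inner product of $1$ and $f$. Thus $(p_i)$ is a probability law satisfying \eqref{pre}. The same computation with $Q^0$ gives \eqref{post} for $(q_i)$.

Now maximize $2(f(hr)-f(0))-(1-w)Q^\infty(f)-wQ^0(f)$ over affine $f$. In the basis $(\varphi_i)$ this expression is
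\[
\sum_i\bigl[2(\ell_i-1)e_it_i-(1-w+w\ell_i)t_i^2\bigr],
\]
and its maximum is $\chi_{\ell^\circ}(w)$. Writing instead $f=f(0)+v\cdot\xi$ and maximizing over $f(0)$ leaves
\[
2h\,v\cdot r-h\,v^T\Sigma(w)v-w(1-w)h^2(v\cdot r)^2 .
\]
The maximum of this over $v$ is the right side of \eqref{chi}. \qed

\medskip
\paragraph{\bf Proof of Lemma \ref{L2}}
Put $\eta=J/12$, so that $c_h=\eta\eps$. Since $J=2\,\E[(\ell-1)^2/(1+\ell)]\le4$, we have $\eta\le1/3$. We also have
\begin{equation}\label{hell}
1-\E\sqrt\ell=\frac12\,\E\frac{(\ell-1)^2}{(1+\sqrt\ell)^2}\ge\frac J8=\frac{3\eta}2,
\qquad (1-w)\chi_\ell(w)\ge\frac J2=6\eta\quad(w\le\tfrac12).
\end{equation}
The second bound uses $1-w+w\ell\le(1-w)(1+\ell)$.

Let $W_n=\Gb_n-V_n$ and $H_n=W_n(0)$. The function $W_n$ is nonnegative, convex and nonincreasing. For $n<N$ we write $g=g_{n+1}$. Then \eqref{DP} gives
\begin{equation}\label{W}
W_n(y)\ge g-c_hy+\E W_{n+1}(y\ell+g),\qquad H_n=g+W_{n+1}(g).
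\end{equation}

\emph{Step 1: $B_{n+1}\le(1+\eta)B_n$.}
By definition, $W_{n+1}(v)\ge\eps(B_{n+1}-v)$ for all $v\ge0$. Insert this in \eqref{W} and use $\eps\le1$. We get $W_n(y)\ge\eps B_{n+1}-(1+\eta)\eps y$, and hence
\[
\eps B_{n+1}\le(1+\eta)\bigl(W_n(y)+\eps y\bigr).
\]
Minimizing over $y$ proves the claim.

\emph{Step 2: $H_n\le\frac43\eps B_n$.}
Let $\widehat H_n=\max_{n\le j\le N}(1+\eta)^{n-j}H_j$, so that $\widehat H_{n+1}\le(1+\eta)\widehat H_n$. We show by backward induction that
\begin{equation}\label{sqrt}
H_n-W_n(y)\le\bigl(\eps y\widehat H_n\bigr)^{1/2}.
\end{equation}
This is clear if $n=N$ or $\eps y\ge\widehat H_n$. Otherwise $c_hy=\eta\eps y\le\eta(\eps y\widehat H_n)^{1/2}$. We use in turn \eqref{W}, the convexity of $W_{n+1}$, and the induction hypothesis with \eqref{hell}:
\begin{align*}
H_n-W_n(y)&\le c_hy+\E\bigl[W_{n+1}(g)-W_{n+1}(y\ell+g)\bigr]\\
&\le c_hy+\E\bigl[H_{n+1}-W_{n+1}(y\ell)\bigr]\\
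&\le\Bigl[\eta+\Bigl(1+\frac\eta2\Bigr)\Bigl(1-\frac{3\eta}2\Bigr)\Bigr]\bigl(\eps y\widehat H_n\bigr)^{1/2}.
\end{align*}
The last bracket is at most $1$, which proves \eqref{sqrt}.

Let $j\ge n$ attain the maximum in $\widehat H_n$. Then $\widehat H_j=H_j$, and \eqref{sqrt} gives
\[
\eps B_j\ge\min_{y\ge0}\bigl[H_j-(\eps yH_j)^{1/2}+\eps y\bigr]=\tfrac34H_j .
\]
By Step 1, $\eps B_n\ge(1+\eta)^{n-j}\eps B_j\ge\frac34\widehat H_n\ge\frac34H_n$.

\emph{Step 3: the region $y\ge B_n$.}
Here $F_{B_n}(y)+y\ge\frac32B_n$. By Step 2,
\[
U_n(y)\ge\Gb_n-H_n+\tfrac32\eps B_n\ge\Gb_n .
\]
Since $B_N=0$, this includes the inequality $U_N\ge\Gb_N$.

\emph{Step 4: the smoothing error for $y<B_n$.}
Put $w=y/(y+B_n)<1/2$. Let $\zeta$ be independent of $\ell$, with $\P(\zeta>u)=(1+u)^{-2}$ for $u\ge0$. Direct integration gives
\[
\E\zeta=1,\qquad \E\min(v\zeta,k)=F_k(v),\qquad \E[\zeta;\,y\zeta\ge B_n]=w(2-w).
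\]
So the first two terms of $U_n(v)$ add up to $\widetilde V_n(v):=\E V_n(v\zeta)$. By concavity,
\[
V_{n+1}((v+g)\zeta)\le V_{n+1}(v\zeta+g)+g(\zeta-1)V_{n+1}'(v\zeta+g),
\]
where the prime denotes the right derivative. This derivative is bounded and nonincreasing, so the last term has nonpositive mean. Therefore
\[
\TT^\ell_n\widetilde V_{n+1}(y)\le\E\bigl[(\TT^\ell_nV_{n+1})(y\zeta)\bigr].
\]

If $v<B_n$, then $W_n(v)\ge\eps(B_n-v)>0$, so $\TT_n^\ell V_{n+1}(v)=V_n(v)$. For every $v$ we have $\TT_n^\ell V_{n+1}(v)\le V_n(v)+c_hv$, by \eqref{DP} and $V_{n+1}\le\Gb_n$. It follows that
\begin{equation}\label{err}
\TT_n^\ell\widetilde V_{n+1}(y)\le\widetilde V_n(y)+c_hy\,w(2-w).
\end{equation}

\emph{Step 5: absorbing the error.}
Put $B'=(1+\eta)B_n$ and $w'=y/(y+B')$. Then $\frac34w\le w'\le w$. By direct computation, and by \eqref{EF} and \eqref{hell},
\begin{gather*}
F_{B'}(y)-F_{B_n}(y)=\eta\,yw'(1-w),\\
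F_{B'}(y)-\E F_{B'}(y\ell)=yw'(1-w')^2\chi_\ell(w')\ge6\eta\,yw'(1-w).
\end{gather*}
(For $y=0$ all these terms are zero.) The function $F_k(v)$ is nondecreasing in $k$ and $1$-Lipschitz in $v$. Hence Step 1 gives
\[
\E F_{B_{n+1}}(y\ell+g)\le g+F_{B_n}(y)-\tfrac{15}4\eta\,yw(1-w).
\]
Combine this with \eqref{err}, $\E(y\ell+g)=y+g$ and $\Gb_{n+1}=\Gb_n-g$. We obtain
\[
\TT^\ell_nU_{n+1}(y)\le U_n(y)+c_hyw\Bigl[2-w-\tfrac{15}4(1-w)\Bigr]\le U_n(y),
\]
because $w<1/2$. This proves \eqref{super}.

Finally, $F_k(y)\le\min(y,k)$ and $g_0+\Gb_0=1$ give $U_0(g_0)\le V_0(g_0)+2\eps$. The measure of $U_n$ is $m_n+\eps\delta_{B_n}$, without the atom if $B_n=0$. Its mass is at most $Nc_h+1$, and its first moment is at most $H_n+\eps B_n\le2H_n\le2$. \qed

\medskip
\paragraph{\bf Proof of Lemma \ref{L3}}
Part (a) follows from \eqref{F}.

The quadratics $kf^2+g(1-f)^2$ and $(1-f)^2$ have their minima at $g/(k+g)$ and $1$. So neither increases when $f_k$ is replaced by $\bar f_k$. Since $1-f_k=\sum_i(1-f_{k,i})e_i\varphi_i$, under \eqref{pre} we get
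\[
\E\bigl[k\bar f_k^2+g(1-\bar f_k)^2\bigr]\le kQ^\infty(f_k)+gQ^\infty(1-f_k)=\sum_ip_i\bigl[kf_{k,i}^2+g(1-f_{k,i})^2\bigr].
\]
Under \eqref{post} we get $\E(1-\bar f_k)^2\le Q^0(1-f_k)=\sum_iq_i(1-f_{k,i})^2$. Put $v_i=y\ell_i+g$. Then $F_k'(v_i)=(1-f_{k,i})^2$ and $F_k(v_i)-v_iF_k'(v_i)=kf_{k,i}^2$. Integrating against $m$ gives, in the two cases,
\[
\E[\alpha+g\beta]\le\sum_ip_i\bigl[U(v_i)-y\ell_iU'(v_i)\bigr]=C(y)-yC'(y),\qquad
\E\beta\le\sum_iq_iU'(v_i)=C'(y)-c_h .
\]
This proves (b) and (c).

For (d), put $a=(y+g)/(k+y+g)$. Then
\[
|f_{k,i}-a|=\frac{ky\,|\ell_i-1|}{(k+y+g)(k+y\ell_i+g)}\le|\ell_i-1| .
\]
By \eqref{chi}, the gradient $v$ of $f_k$ therefore satisfies
\[
h\,v^T\Sigma^\infty v\le Q^\infty(f_k-a)\le\sum_ip_i(\ell_i-1)^2=h\kappa(0).
\]
As $(1-\bar f_k)^2$ is Lipschitz with constant $2|v|$, part (d) follows. \qed

\medskip
\paragraph{\bf Proof of Lemma \ref{L4}}
Let $\nu\le N$ be the step at which the alarm is raised. Put $\alpha_0=U_0(g_0)-g_0\beta_0$, and let $\alpha_{n+1}=\alpha(\xi_{n+1})$ be given by \eqref{ab}. By the concavity of $U_0$, Lemma \ref{L3}(a) and \eqref{super}, on $\{\nu\ge n\}$ we have
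\begin{equation}\label{line}
\alpha_n+v\beta_n\ge\min\{\Gb_n,C_n(v)\}\quad(v\ge0,\ n<N),\qquad\alpha_N\ge\Gb_N .
\end{equation}
Let $\omega_n$ be the probability of continuing at step $n$. We claim that
\begin{equation}\label{dec}
\omega_nC_n'(y_n)\le\beta_n,\qquad
(1-\omega_n)\Gb_n+\omega_n\bigl[C_n(y_n)-y_nC_n'(y_n)\bigr]\le\alpha_n .
\end{equation}
If the alarm is raised in item (1) of the rule, then $\omega_n=0$, and $\alpha_n\ge\Gb_n$ by \eqref{line}. Otherwise the first inequality holds by the definition of $\omega_n$, and there are two cases for the second.
\begin{itemize}
\item If $\beta_n<C_n'(y_n)$, then $y_n=A_n$ and $\omega_nC_n'(y_n)=\beta_n$.
\item If $\beta_n\ge C_n'(y_n)$, then $\omega_n=1$, and either $y_n=0$ or $C_n'(y_n)=\beta_n$.
\end{itemize}
In both cases the left side equals $C_n(y_n)-y_n\beta_n$. Since $C_n(y_n)\le\Gb_n$, this is at most $\alpha_n$ by \eqref{line}.

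By \eqref{dec} and Lemma \ref{L3}(c), for $s=jh$ and $j\le n<N$,
\[
\E^{(s)}[c_h+\beta_{n+1};\nu>n]\le\E^{(s)}[\beta_n;\nu\ge n].
\]
Summing over $n$ gives
\begin{equation}\label{A}
c_h\,\E^{(s)}(\nu-j)^+\le\E^{(s)}[\beta_j;\nu\ge j]\qquad(j\le N).
\end{equation}
By \eqref{dec} and Lemma \ref{L3}(b), for $n<N$,
\[
\Gb_n\P^\infty(\nu=n)+\E^\infty[\alpha_{n+1}+g_{n+1}\beta_{n+1};\nu>n]\le\E^\infty[\alpha_n;\nu\ge n].
\]
Summing over $n$, using $\alpha_N\ge\Gb_N$ and adding $g_0\beta_0$, we get
\begin{equation}\label{B}
\E^\infty\Gb_\nu+\sum_{j=0}^Ng_j\,\E^\infty[\beta_j;\nu\ge j]\le\alpha_0+g_0\beta_0=U_0(g_0).
\end{equation}
The laws $\P^{(jh)}$ and $\P^\infty$ agree on the first $j$ observations. So the probability of a false alarm is $\E^\infty\Gb_\nu$, and the right side of \eqref{A} may be computed under $\P^\infty$. The lemma follows from \eqref{A} and \eqref{B}. \qed

\medskip
\paragraph{\bf Proof of Theorem \ref{T2}}
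The lower bound holds because the extremal model is admissible. For the upper bound take $\ell=\ell^\circ$ in Lemma \ref{L2}. By \eqref{chi},
\[
2\eps=\frac{24ch}{J}=\frac{24c}{\kappa(1/2)}+6ch .
\]
If $\eps>1$, the bound is trivial, since an immediate alarm has risk at most $1$. Otherwise Lemmas \ref{L2} and \ref{L4} give $\Vb_h\le V_0(g_0)+2\eps$. Truncating a rule at step $N$ adds at most $\Gb_N$ to its risk, so $V_0(g_0)\le V_h^*+\Gb_N$. Now let $N\to\infty$. \qed

\medskip
\paragraph{\bf Proof of Theorem \ref{T1}}
The extremal model is an admissible pair of L\'evy processes, which gives both lower bounds. For the upper bound we may assume that $12c/\kappa(1/2)<1$. Fix $T>0$, put $h=T/N$ and let $N\to\infty$. Let $(g_n)$ be the law of $\lceil\theta/h\rceil$. Let $\ell$ have the law of $L^*_h$ under $\P^\infty$ in the extremal model.

\emph{Step 1: comparison of $\ell$ and $\ell^\circ$.}
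Under $\P^\infty$ the generator of $L^*$ is
\[
\mathcal A\phi(v)=\frac{v^2\phi''(v)}2\sum_{a_i=1}b_i^2
+\sum_{a_i\ne1}\frac{b_i^2}{(a_i-1)^2}\bigl[\phi(a_iv)-\phi(v)-(a_i-1)v\phi'(v)\bigr].
\]
For $\phi_w(v)=(v-1)^2/(1-w+wv)$ this gives
\[
\mathcal A\phi_w(v)=\frac{v^2}{(1-w+wv)^3}\;\kappa\Bigl(\frac{wv}{1-w+wv}\Bigr).
\]
The right side is continuous on $[0,1]\times(0,\infty)$, equals $\kappa(w)$ at $v=1$, and is bounded by a constant times $v^2+v^{-1}$. The process $L^*$ has finite moments of all real orders. Dynkin's formula therefore yields $\chi_\ell(w)=h\kappa(w)+o(h)$, uniformly in $w$. By \eqref{chi},
\[
\Delta_h:=\sup_{0\le w\le1}|\chi_\ell(w)-\chi_{\ell^\circ}(w)|=o(h).
\]

In particular, $\eps=12ch/\chi_\ell(1/2)$ tends to $12c/\kappa(1/2)<1$. For small $h$, let $U_n$ be the functions of Lemma \ref{L2} for this $\ell$. The coefficient of $\chi_\ell$ in \eqref{EF} is at most $k$ in absolute value, so
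\[
|\TT_n^\ell U_{n+1}-\TT_n^{\ell^\circ}U_{n+1}|\le2\Delta_h .
\]
Hence the functions $U_n+2(N-n)\Delta_h$ satisfy \eqref{super} for $\ell^\circ$. We apply the corresponding rule to $\xi_n=X_{nh}-X_{(n-1)h}$ and set $\tau=h\nu$.

\emph{Step 2: the risk of $\tau$.}
Take any admissible model. Under $\P^\infty$ all increments satisfy \eqref{pre}, so \eqref{B} holds with $U_0(g_0)+2N\Delta_h$ on the right. Let $j=\lceil s/h\rceil$. Under $\P^{(s)}$ the increments after the $j$th satisfy \eqref{post}, so \eqref{A} holds. Also
\[
\P^{(s)}(\tau<s)=\P^\infty(\nu<j),\qquad(\tau-s)^+\le h(\nu-j)^++h .
\]

For $1\le j\le N$, the event $\{\nu\ge j\}$ and the number $y_{j-1}$ are determined at time $(j-1)h<s$. Up to that time $\P^{(s)}$ and $\P^\infty$ agree. Under both laws $\E|\xi_j|=O(\sqrt h)$, and by Lemmas \ref{L2} and \ref{L3}(d) the variable $\beta_j$ is a uniformly Lipschitz function of $\xi_j$. Comparing it with its value at $\xi_j=0$, we find
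\begin{equation}\label{str}
\E^{(s)}[\beta_j;\nu\ge j]\le\E^\infty[\beta_j;\nu\ge j]+O(\sqrt h),
\end{equation}
uniformly in $s$ and in the model. Consequently
\[
\Vb\le V_0(g_0)+\frac{24c}{\kappa(1/2)}+o(1).
\]

\emph{Step 3: comparison of $V_0(g_0)$ and $V^*$.}
Regard the pieces of path between grid points as observations. Then $V_0(g_0)$ is the least risk in the extremal model when the change occurs at $h\lceil\theta/h\rceil$ and the alarm is raised at a grid point in $[0,T]$.

Given any rule $\sigma$, put $\sigma'=\min\{T,h\lfloor\sigma/h\rfloor+h\}$. On each path, the loss of $\sigma'$ for the change time $s'=h\lceil s/h\rceil$ is at most $1+cT$. It exceeds the loss of $\sigma$ for the change time $s$ by at most $\mathbf 1_{\{s>T\}}+ch$. In the extremal model, the total variation distance between $\P^{(s)}$ and $\P^{(s')}$ is at most $\E^\infty|L_h^*-1|=o(1)$. Therefore $V_0(g_0)\le V^*+\Gb(T)+o(1)$. Let $N\to\infty$ and then $T\to\infty$. \qed

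\medskip
\paragraph{\bf Proof of Theorem \ref{T3}}
The right side is the least mean square error in an admissible model, so it is a lower bound. For the upper bound we may assume that $\Gb(t)>0$. Use the notation of the previous proof with $T=t$, and set $c_h=0$. Define
\[
U_N=F_{\Gb_N},\qquad U_n=\TT_n^\ell U_{n+1}.
\]
By \eqref{F}, $U_0(g_0)$ is the least mean square error in the extremal model with change time $h\lceil\theta/h\rceil$. By the total variation bound above, it tends to $\E^*[\pi_t(1-\pi_t)]$. The identity
\[
F_k(y\ell+g)=F_k(g)+\frac{k^2\ell}{(k+g)^2}\,F_{(k+g)/\ell}(y)
\]
shows that $U_n\in\CC$ with $u_1=0$. The mass and the first moment of its measure are at most $1$, because $U_n'\le1$ and $U_n\le1$. After adding $2(N-n)\Delta_h$ to $U_n$, we have $U_n\ge C_n$ for $n<N$.

Run the recursion for $(\alpha_n,\beta_n)$ without any alarm, with $y_n$ maximizing $C_n(y)-\beta_ny$ over $[0,\infty)$. Then \eqref{dec} holds with $\omega_n=1$. If $\beta_n=0$, use $\bar f_k\equiv1$ instead, which gives $\beta_{n+1}=0$ and $\alpha_{n+1}=C_n(\infty)\le\alpha_n$. Take $\widehat\pi=\bar f_{\Gb_N}(\xi_N)$, so that $\alpha_N=\Gb_N\widehat\pi^2$ and $\beta_N=(1-\widehat\pi)^2$. The mean square error is
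\[
\E^\infty\alpha_N+\int_{[0,t]}\E^{(s)}\beta_N\,\d G(s).
\]
The summations that gave \eqref{A} and \eqref{B} now give
\[
\E^{(s)}\beta_N\le\E^{(s)}\beta_{\lceil s/h\rceil},\qquad
\E^\infty\alpha_N+\sum_{j=0}^Ng_j\E^\infty\beta_j\le U_0(g_0).
\]
By \eqref{str}, the error is at most $\E^*[\pi_t(1-\pi_t)]+o(1)$, uniformly over admissible models. In the discrete problem take $\ell=\ell^\circ$; then no error terms appear. \qed

\medskip
\paragraph{\bf Proof of Lemma \ref{L5}}
Let $0<w<1$, $y>0$ and $u=z(w)\cdot\xi$. Use \eqref{F} with $k=(1-w)/w$ and $f=w(1+(1-w)u)$. Divide the resulting inequality by $w(1-w)$ and subtract $y(1-w)/w$. This gives
\[
\bigl(1+(1-w)u\bigr)^2-y(1-w)(2u-wu^2)\ge y\Bigl(1-\frac{y-1}{1-w+wy}\Bigr).
\]
Integrating over $w$, we get
\[
1+z\cdot\xi+\xi^TK_1\xi-y\,(z\cdot\xi-\xi^TK_2\xi)\ge y(1-\log y).
\]
Now take $y=\exp(z\cdot\xi-\xi^TK_2\xi)$. \qed

\medskip
\paragraph{\bf Proof of Theorem \ref{T4}}
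(i) Consider a rule with finite mean delay in the extremal model. Its probability of false alarm is $p=\E^\infty\Gb(\tau)$. For $G$-almost every $s$, a change of measure, Jensen's inequality and Wald's identity give
\[
\frac p{1-x}=\E^{(s)}\Bigl[e^{-\lambda\tau}\frac{L^*_{\tau\wedge s}}{L^*_\tau}\Bigr]
\ge\exp\bigl\{-\lambda s-(\lambda+I)\,\E^{(s)}(\tau-s)^+\bigr\}.
\]
Take logarithms and integrate, using $\lambda\E\theta\le1$:
\begin{equation}\label{low}
(\lambda+I)\,\E^*(\tau-\theta)^+\ge\log\frac{1-x}p-1 .
\end{equation}
Minimizing the resulting bound on the risk over $p$ yields
\[
V^*\ge\frac c{\lambda+I}\log\frac{(1-x)(\lambda+I)}c .
\]

It remains to bound the risk of $\tau_A$ in an arbitrary admissible model. Under $\P^\infty$ the process \eqref{driver} is a local supermartingale, since $K_1\succeq0$. As $\d\psi_t=\d G(t)+\psi_{t-}\d L_t/L_{t-}$, the process $\psi_t+\Gb(t)$ is a nonnegative supermartingale starting from $1$. So the probability of a false alarm is $\E^\infty\Gb(\tau_A)\le1/(1+A)$.

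For the delay, put
\[
S_t=z\cdot X_t-\tr(K_2[X]_t)-t\tr(K_1\Sigma^\infty)+\lambda t .
\]
Expanding Lemma \ref{L5} at $\xi=0$ gives $K_1+K_2\succeq zz^T/2$. Apply this to the continuous part of $[X]$, and apply Lemma \ref{L5} to the jumps. The Dol\'eans-Dade formula then shows that $\log L_t+\lambda t-S_t$ is nondecreasing. We have
\[
z\cdot r=2I,\qquad \tr(K_1\Sigma^\infty+K_2\Sigma^0)=\int_0^1(1-w)z(w)^T\Sigma(w)z(w)\,\d w=I .
\]
Hence $S_t-(\lambda+I)t$, $t\ge s$, is a submartingale under $\P^{(s)}$. If $K_2\xi=0$, then $z(w)\cdot\xi=0$ for all $w$, and so $z\cdot\xi=0$. Therefore the jumps of $S$ are at most $\bar S:=\sup_\xi(z\cdot\xi-\xi^TK_2\xi)<\infty$.

For $t\ge s+1$, Jensen's inequality gives
\[
\frac{\psi_t}{\Gb(t)}\ge\lambda\int_s^{s+1}e^{S_t-S_u}\d u\ge\lambda e^{\widetilde S_t},
\qquad\widetilde S_t:=S_t-\int_s^{s+1}S_u\,\d u .
\]
Let $A\ge\lambda$, and let $\sigma$ be the first time $t\ge s+1$ at which $\widetilde S_t\ge\log(A/\lambda)$. Then $\tau_A\le\sigma$. Optional stopping at $\sigma\wedge t$ and monotone convergence give
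\begin{equation}\label{up}
(\lambda+I)\,\E^{(s)}(\sigma-s-1)\le\log(A/\lambda)+\bar S+\E^{(s)}|\widetilde S_{s+1}| .
\end{equation}
By the covariance bounds, the last term is bounded uniformly in $s$ and in the model. With $A=1/c$, the risk is thus at most $c\log(1/c)/(\lambda+I)+O(c)$. This proves (i).

(ii) Put $a=\gamma^2/4$ and $B=(\lambda+a)/c$, and take $c$ so small that $B>x/(1-x)$. Let $T_B$ be the first time at which the Brownian posterior odds $\pi_t/(1-\pi_t)$ reach $B$. Define a model $\mathbf P'$ as follows. Up to $T_B$ it is the extremal Brownian model. After $T_B$ the process has velocity $r/2$ and jumps at rate $a$. The jumps equal $-2r/\gamma^2$ before the change and $2r/\gamma^2$ after it. The drifts are then $0$ and $r$, and the covariance rate is $rr^T/\gamma^2\preceq\Sigma$. So $\mathbf P'$ is admissible.

Condition on the data up to $T_B$ and on the randomization. Suppose that a rule has not yet stopped, and that it would wait a further time $t\in[0,\infty]$ if no jump occurred. Its remaining risk is at least
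\[
\frac1{1+B}\Bigl[e^{-(\lambda+a)t}+cB\int_0^te^{-au}\d u\Bigr]\ge\frac1{1+B},
\]
since $cB=\lambda+a$. The right side is the remaining risk of stopping at once. Thus $\RR(\tau,\mathbf P')\ge\RR(\sigma,\mathbf P')$ for $\sigma=\tau\wedge T_B$, and the latter equals the risk of $\sigma$ in the Brownian model.

Let $v(p)$ be the Brownian Bayes risk when the prior has atom $p$ at zero, and put $\Gamma(p)=1-p-v(p)$. The function $\Gamma$ is convex and nonnegative, and $\Gamma(1)=0$, so it is nonincreasing. By the strong Markov property, continuing optimally after $\sigma$ lowers the Brownian risk by $\E^*\Gamma(\pi_\sigma)$. Since $\pi_\sigma\le B/(1+B)$, we conclude that
\[
\Vb\ge V^*+\Gamma\Bigl(\frac B{1+B}\Bigr).
\]

To bound the last term, start the Brownian odds at $B$ and stop them at $A=\varrho B$. The probability of a false alarm is $1/(1+A)$. If the change has already happened, the mean delay is at most $(\log\varrho)/(\lambda+\gamma^2/2)$. The opposite event has probability $O(c)$, and on it the mean delay is $O(\log(1/c))$ by \eqref{up}. Therefore
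\[
\Gamma\Bigl(\frac B{1+B}\Bigr)\ge\frac1{1+B}-\frac1{1+A}-\frac{c\log\varrho}{\lambda+\gamma^2/2}-o(c)
=c\,\frac{\varrho-1-\log\varrho}{\lambda+\gamma^2/2}-o(c).
\]
This proves (ii). \qed

\medskip
\paragraph{\bf Proof of Proposition \ref{Pr}}
Put $H=1+3\gamma^2+\log^+(A/\lambda)$. Take the noise to be $r/\gamma^2$ times a compensated Poisson process with jump size $H$ and rate $\gamma^2/H^2$. This is admissible. Suppose that $\theta>2$ and that the first jump occurs at a time $t\in[1,2]$. Then
\[
\psi_t/\Gb(t)\ge\lambda e^{H-3\gamma^2}\ge A,
\]
so there is a false alarm. In this model the risk is therefore at least a constant times $H^{-2}$.

In the Brownian model the probability of a false alarm is at most $1/(1+A)$. By \eqref{low}, the risk there is at least $c(H-K')/(\lambda+I)$, with $K'$ independent of $A$ and $c$. Use the first model if $H\le c^{-1/3}$ and the second otherwise. \qed

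\end{document}
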